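# Lipschitz Hessians Let the Hessian-Accelerated DDPM Sample in $\sqrt{dM/\varepsilon}$ Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Liang, Ju, Liang and Shroff showed that their Hessian-based DDPM sampler has KL error $\tilde O(d^2M^2/T^2)$ after $T$ steps when the log-density has an $M$-Lipschitz Hessian along the sampling path. We show that the same sampler, under the same hypothesis, has error $\tilde O(d^2M^2/T^4)$. The number of steps thus falls to its square root. A fourth-order bound involves fifth derivatives and the size of the Hessian, and the hypothesis bounds neither. We recover both from a self-improvement property: along the path, a Frobenius-Lipschitz Hessian and a Lipschitz score each imply the other with high probability. As a consequence, the sampler also needs only $\tilde O(d^{1/4}L^{3/4}/\sqrt\varepsilon)$ steps for $L$-Lipschitz scores. All bounds allow unbounded targets and $L^2$ errors in the score and Hessian. A random-code construction shows that the error bound is sharp, up to logarithms, for the Lipschitz-score and Frobenius classes.

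## 1 Introduction

The accelerated sampler of [1] replaces each reverse step of a diffusion model by the Gaussian with the correct mean and covariance. The error bound in [1] is a sum of products of third derivatives of the log-density. This suggests a hypothesis familiar from Newton's method: the Hessian is $M$-Lipschitz, with no bound on its size. When this holds along the whole path, [1, Theorem 5] gives $\tilde O(dM/\varepsilon)$ steps for KL error $\varepsilon^2$.

The regular sampler has since been shown to need only $\tilde O(d/\varepsilon)$ steps without any smoothness [2, 3]. For $M\ge1$, the known bound therefore shows no benefit from either the Hessian or the hypothesis.

*Question 1: How many steps does the Hessian-based sampler need when the Hessian is Lipschitz along the path?*

Most other smoothness results assume a Lipschitz score, which bounds the Hessian but not its variation.

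*Question 2: How are these two smoothness hypotheses related?*

| Target | Earlier bounds | This paper |
|---|---|---|
| Hessian $M$-Lipschitz along the path | $dM/\varepsilon$ [1, Thm 5] | $\sqrt{dM/\varepsilon}$ |
| Same in Frobenius norm, constant $M_F$ | $\sqrt d\,M_F/\varepsilon$ (proof of [1, Thm 5]) | $d^{1/4}\sqrt{M_F/\varepsilon}$ |
| Score $L$-Lipschitz with high probability | $\min\{d^{2/3}L^{1/3},d^{1/3}L\}\varepsilon^{-2/3}$ [4]†; $\sqrt{dL}$ [5]† | $d^{1/4}L^{3/4}/\sqrt\varepsilon$ |
| Finite variance, or Lipschitz Hessian at the target only | $d^{3/2}/\varepsilon$ for this sampler [1, Thms 3, 4] | $d/\sqrt\varepsilon$ |

*Table 1: Steps for total variation error $\varepsilon$, up to logarithms. Non-smooth targets are early-stopped. (†) Different samplers, which use scores only.*

### 1.1 Our Contributions

**A fourth-order bound that is linear in the dimension.** Theorem 1 bounds the discretization error by $\tilde O(d\lambda^3/T^4)$. Here $\lambda$ controls the normalized second and third derivatives with high probability.

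**Self-improvement of smoothness.** Theorem 2 shows that controlling either derivative suffices. In particular, an $M$-Lipschitz Hessian gives $\lambda^3=\tilde O(1+dM^2)$. This is why the numerator $d^2M^2$ survives the passage from $T^{-2}$ to $T^{-4}$.

**A matching lower bound.** Theorem 3 gives targets with error of order $d\lambda^3/T^4$, for every $\lambda$ between a constant and $d$.

### 1.2 Related Works

**Covariance-matched samplers.** Hessian corrections were analyzed in [6] and [1]. Information-theoretic analyses appear in [7, 8], where [8] obtains $O(T^{-2})$ for the KL divergence between paths on bounded data. We bound the divergence between outputs, which can be much smaller. That moment matching raises the order of the error on smooth test functions is classical [9], and it is used for diffusion samplers in [10]. Our concern is the KL divergence and its dependence on dimension and smoothness.

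**Other samplers.** For $L$-Lipschitz scores, the regular sampler needs $\tilde O(\sqrt d\,L/\varepsilon)$ steps [3]. To our knowledge, $d^{1/3}$ [4] was the best dimension dependence under this hypothesis with $L^2$-accurate estimates. Our step count is at most that of [4] for all $1\le L\le d$, and below that of [5] when $\varepsilon\gg\sqrt{L/d}$. We do require Hessian estimates, and our exceptional probability is $d^{-50}$ where [3] uses $d^{-4}$.

Without smoothness, other samplers already achieve second order [11] or high accuracy [5] with linear dependence on $d$. They even achieve $\tilde O(\sqrt d)$ queries if the score error may be amplified [12]. The last row of Table 1 is therefore an improvement only for the sampler of [1].

**Techniques.** Using part of the injected noise to convert a Wasserstein error into a KL error follows [13]. The covariance evolution comes from stochastic localization [14, 15]. Bounding a Wasserstein velocity by Gaussian integration by parts is familiar from Stein's method [16], and Theorem 2(b) adapts Bernstein's gradient estimate. The Frobenius condition was used for Hamiltonian Monte Carlo in [17]. Random codebooks appear as hard targets in [18, 19].

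## 2 Preliminaries

### 2.1 Forward Process

Let $X\sim Q_0$ and $Y_s=X+B_s$, where $B$ is a Brownian motion in $\mathbb R^d$. Write $Q_s$ and $q_s$ for the law and density of $Y_s$. This is the forward process of [1] under the change of variables $s=(1-\bar\alpha)/\bar\alpha$, $y=x/\sqrt{\bar\alpha}$.

With $u=\log q_s$ and $D=\sqrt s\,\nabla$, define the normalized derivatives
$$g=Du,\quad H=D^2u,\quad K=D^3u,\quad K_4=D^4u,\quad K_5=D^5u.$$
Inside probabilities and expectations they are evaluated at $Y_s$. By Tweedie's formula,
$$A:=I+H=\mathrm{Cov}(X\mid Y_s)/s\succeq0.$$

We write $\|\cdot\|$ for the Frobenius norm of a tensor and $U\cdot V$ for the contraction of one index. Set $\|K\|_*=\sup_{\|v\|=1}\|K\cdot v\|$. Then
$$\|H\cdot U\|\le\|H\|_{\rm op}\|U\|,\qquad \|K\cdot U\|\le\|K\|_*\|U\|.\tag{1}$$
The constants $c,C$, and those hidden in $\lesssim$, are absolute.

### 2.2 Accelerated Reverse Process

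Fix $\delta\le1/2$ and $S\ge2$, and put
$$\ell=\log(S/\delta),\qquad h=\ell/T,\qquad \beta=1-e^{-h},\qquad s_t=\delta e^{th}.$$
Let $\hat g_t,\hat H_t$ estimate $g,H$ at level $s_t$. In these coordinates the sampler of [1] starts from $y_T\sim\mathcal N(0,(1+S)I)$ and iterates
$$y_{t-1}=y_t+\beta\sqrt{s_t}\,\hat g_t(y_t)+\sqrt{\beta s_t}\,\big(I+\beta\hat H_t(y_t)\big)^{1/2}z_t,\qquad z_t\sim\mathcal N(0,I).\tag{2}$$
With exact derivatives, (2) has the mean and covariance of the true reverse step. Let $\hat P_\delta$ be the law of $y_0$.

We take $\hat H_t$ symmetric with $\hat H_t\succeq-I$. Projecting onto this convex set cannot increase the Frobenius error.

## 3 Accelerated Convergence Bounds

### 3.1 Technical Assumptions

**Assumption 1 (Second moment).** $\mathbb E\|X\|^2\le M_2d$.

**Assumption 2 (Estimation errors).**
$$\frac1T\sum_{t=1}^T\mathbb E_{Q_{s_t}}\|\hat g_t-g\|^2\le\varepsilon_g^2,\qquad \frac1T\sum_{t=1}^T\mathbb E_{Q_{s_t}}\|\hat H_t-H\|^2\le\varepsilon_H^2.$$

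These normalized errors are at most the errors used in [1].

**Definition 1.** For $\lambda\ge1$, the target is *$\lambda$-regular* if, for every $s>0$,
$$\mathbb P\big(\|H\|_{\rm op}>\lambda\ \text{ or }\ \|K\|_*>\lambda^{3/2}\big)\le d^{-20}.$$

### 3.2 Main Results

Define the third-derivative energy
$$\mathcal K=\int_{e^{-3}\delta}^{e^3S}\big(1+\mathbb E\|K\|^2\big)\frac{ds}s.$$

**Theorem 1 (Convergence).** *Let Assumptions 1 and 2 hold, let the target be $\lambda$-regular, and let $T\ge4\lambda\ell$. Then*
$$\mathrm{KL}(Q_\delta\|\hat P_\delta)\le\frac{(M_2+1)d}{2S}+2\ell\varepsilon_g^2+\frac{2\ell^2}T\varepsilon_H^2+C\lambda^2h^4\mathcal K.$$
*Moreover $\mathcal K\lesssim d\lambda\ell$, so the last term is $O(d\lambda^3\ell^5/T^4)$.*

The estimation terms have the same form as in [1]. The discretization term of [1] corresponds to $h^2\mathcal K$, so Theorem 1 gains a factor $(\lambda h)^2$.

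**Theorem 2 (Self-improvement).**

*(a) If $\|K\|_*\le\kappa$ everywhere, the target is $\lambda$-regular with $\lambda=C\big(1+(\kappa\log 2d)^{2/3}\big)$.*

*(b) If $L\ge1$ and $\mathbb P(\|H\|_{\rm op}>L)\le d^{-50}$ for every $s$, the target is $CL$-regular.*

*(c) Every target is $Cd$-regular.*

### 3.3 Proof Sketch of Theorem 1

We compare the sampler with an auxiliary Markov chain that has the true marginals but different transitions.

**Step 1: Reserving noise.** We set aside half the noise of each step. It pays for a transport correction that restores the true marginal.

**Step 2: An exact transport identity.** We join the true marginal to the uncorrected one by a curve of Gaussian mixtures. Every term in its velocity contains $K$ or a derivative of $K$.

**Step 3: Removing higher derivatives.** After integration over noise levels, each further derivative costs a factor $\lambda$ in squared norm, and no factor of $d$.

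The full proof is in Appendix B.

## 4 Example Targets: Explicit Parameter Dependency

### 4.1 Upper Bounds

Let $\bar q_s$ be the density of $Y_s/\sqrt{1+s}$, which is the scaling used in [1]. We say the Hessian is *$M$-Lipschitz along the path* if
$$\|\nabla^2\log\bar q_s(x)-\nabla^2\log\bar q_s(x')\|_{\rm op}\le M\|x-x'\|\qquad\text{for all }s\ge0,\ x,\ x'.$$
This is the hypothesis of [1, Theorem 5], read at every noise level. Let $M_F$ denote such a constant when the Frobenius norm is used on the left. One can always take $M_F=\sqrt d\,M$.

**Corollary 1 (Step counts).** *Let $\varepsilon\le1$. Theorem 1 applies, with discretization term at most $\varepsilon^2$, as soon as $T\ge C\ell^{5/4}R^{1/4}/\sqrt\varepsilon$. Here $R$ may be any of:*

1. *$d^2M^2\log^2(2d)$, if the Hessian is $M$-Lipschitz along the path with $M\ge1/d$;*
2. *$dM_F^2\log^2(2d)$, under the Frobenius condition with $M_F\ge d^{-1/2}$;*
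3. *$dL^3$, under the condition of Theorem 2(b);*
4. *$d^4$, for every target.*

**Corollary 2 (No early stopping).** *Suppose $\nabla^2\log q_0$ is $M$-Lipschitz in operator norm. Append the moment-matched Gaussian step from level $\delta$ to level $0$, with exact derivatives in that step. Its output law $\hat P_0$ satisfies*
$$\mathrm{KL}(Q_0\|\hat P_0)\le\mathrm{KL}(Q_\delta\|\hat P_\delta)+CM(d\delta)^{3/2}.$$

Taking $S$ and $1/\delta$ polynomial in $d,M,M_2,1/\varepsilon$ makes $\ell$ logarithmic and gives Table 1.

### 4.2 A Matching Lower Bound

**Theorem 3 (Sharpness).** *There is an absolute $n_0$ with the following property. For all integers $n_0\le n\le d$, all $\delta\le1/2$ and all $S\ge2$, there is an $n$-regular target with $M_2=2$, $L=n$ and $M_F=8n^{3/2}$ for which the sampler, run from $Q_S$ with exact derivatives, satisfies*
$$\mathrm{KL}(Q_\delta\|\hat P_\delta)\ge c\,\frac{dn^3\ell^4}{T^4}\qquad\text{for all }T\ge T_0(n,\delta,S).$$

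The threshold $T_0$ does not depend on $d$. For this sampler and schedule, the numerators $dM_F^2$, $dL^3$ and $d^4$, together with the exponent of $T$, are thus optimal up to logarithms.

## 5 Conclusion

Along a diffusion path, a Lipschitz Hessian also controls the size of the Hessian and, on average, the next two derivatives. The sampler of [1] therefore needs only the square root of the number of steps previously known under this hypothesis.

One gap remains. For the operator-norm class, Theorem 3 gives the numerator $dM^2$ against our upper bound $d^2M^2$. We have not determined the optimal power of $d$ in that class.

## Appendix A: Basic Identities and Proof of Theorem 2

### A.1 Moments and Integration by Parts

Let $Z=B_s/\sqrt s$. Each entry of $g,A,K,K_4,\dots$ is, up to sign, a joint cumulant of coordinates of $Z$ given $Y_s$. By Jensen's inequality, its $L^p$ norm is bounded in terms of $p$ and the order alone. This has two consequences.

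- All integrations by parts and differentiations of expectations below are justified, and all stochastic integrals are martingales.
- A sum of $O(d^7)$ monomials of bounded degree in these entries has expectation $O(1)$ on an event of probability at most $d^{-20}$, by Cauchy–Schwarz. Each use of $\lambda$-regularity inside an expectation below therefore costs an additive $O(1)$.

For a symmetric tensor field $U$, let $\operatorname{div}U=\sum_iD_iU_{i\cdots}$ and $\operatorname{Div}U=\operatorname{div}U+g\cdot U$. Then $-\operatorname{Div}$ is the adjoint of $D$ in $L^2(Q_s)$, and
$$D_i\operatorname{Div}U=\operatorname{Div}D_iU+(H\cdot U)_i.\tag{3}$$
Integrating by parts twice and using (3) gives Bochner's identity,
$$\mathbb E\|\operatorname{Div}U\|^2=-\mathbb E\langle U,H\cdot U\rangle+\mathbb E\sum_{i,j}\langle D_jU_{i\cdots},D_iU_{j\cdots}\rangle.$$
Hence
$$\mathbb E\|\operatorname{Div}U\|^2+\mathbb E\langle U,A\cdot U\rangle\le\mathbb E\|U\|^2+\mathbb E\|DU\|^2.\tag{4}$$
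Both terms on the left are nonnegative.

### A.2 Evolution Along the Reverse Process

In the time $\tau=\log(1/s)$, the true reverse process is $dY=\sqrt s\,(g\,d\tau+dW)$. The heat equation reads $\partial_su=\frac12(\Delta u+\|\nabla u\|^2)$.

The operator $\mathcal L=-\partial_s+\frac12\Delta+\nabla u\cdot\nabla$ therefore satisfies $\mathcal L\nabla u=0$ and $\mathcal L\partial_i\varphi=\partial_i\mathcal L\varphi-\nabla\partial_iu\cdot\nabla\varphi$. Iterating and applying Itô's formula gives
$$\begin{aligned}
dA&=(A-A^2)\,d\tau+K\cdot dW,\\
dK&=-\big(\tfrac32K+H\circ K\big)d\tau+K_4\cdot dW,\\
dK_4&=-\big(2K_4+H\circ K_4+3\operatorname{Sym}(K\cdot K)\big)d\tau+K_5\cdot dW.
\end{aligned}\tag{5}$$
Here $H\circ U$ applies $H$ to each index of $U$ in turn and sums the results. The operator $\operatorname{Sym}$ averages over permutations of indices.

### A.3 Proof of Theorem 2

**(a)** Fix an integer $p\ge2$. At a given point, use an eigenbasis of $A$ with eigenvalues $\alpha_i$. By convexity, the squared divided difference of $x^p$ at $\alpha_i,\alpha_j$ is at most $\frac{p^2}2(\alpha_i^{2p-2}+\alpha_j^{2p-2})$. Thus
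$$\|D(A^p)\|^2\le p^2\sum_{i,j,k}\alpha_i^{2p-2}K_{ijk}^2\le p^2\kappa^2\operatorname{Tr}A^{2p-2}.$$
Taking $U=A^p$ in (4) gives
$$\mathbb E\operatorname{Tr}A^{2p+1}\le\mathbb E\operatorname{Tr}A^{2p}+p^2\kappa^2\,\mathbb E\operatorname{Tr}A^{2p-2}.$$

Let $m=(d^{-1}\mathbb E\operatorname{Tr}A^{2p+1})^{1/(2p+1)}$. Hölder's inequality yields $m^3\le m^2+p^2\kappa^2$, so $m\le m_0:=1+(p\kappa)^{2/3}$. By Markov's inequality,
$$\mathbb P(\|A\|_{\rm op}>em_0)\le de^{-2p-1}.$$
Take $p=\lceil11\log2d\rceil$ and use $\|H\|_{\rm op}\le\max\{1,\|A\|_{\rm op}\}$.

**(b)** Definition 1 is vacuous for $d=1$, so let $d\ge2$. Shift time so that the level of interest is $\tau=0$, and let $\mathbb E_0$ denote expectation given the state at that time.

Put $\chi_\tau=\mathbf 1\{\|H_\tau\|_{\rm op}>L\}$ and solve $\dot J=(1-\chi)HJ$ with $J_0=I$. Then $\|J_\tau\|_{\rm op}\le e$ for $\tau\le1/L$. Define
$$\mathcal R=\chi_0\|H_0\|^2+\mathbb E_0\Big[\chi_{1/L}\|H_{1/L}\|^2+\int_0^1\chi\|H\|^2\big(1+\|H\|^2+\|K\|^2\big)d\tau\Big].$$
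By Section A.1 and Cauchy–Schwarz, $\mathbb E\mathcal R\lesssim d^5d^{-25}$.

By (5), the tensor $e^{3\tau/2}K[J\cdot,J\cdot,J\cdot]$ has drift $-e^{3\tau/2}\chi\,(H\circ K)[J\cdot,J\cdot,J\cdot]$. So for a unit vector $v$ and every $\tau\le1/L$,
$$\|K(0)\cdot v\|^2\lesssim\mathbb E_0\|K(\tau)\cdot J_\tau v\|^2+\mathcal R.$$
Also by (5),
$$d(HJv)=-(H+\chi H^2)Jv\,d\tau+(K\cdot Jv)\,dW.$$
Itô's isometry then gives
$$\mathbb E_0\int_0^{1/L}\|K\cdot Jv\|^2d\tau\lesssim L^2+\mathcal R.$$

Average the first inequality over $\tau\in[0,1/L]$ and take the supremum over $v$. This gives $\|K(0)\|_*^2\lesssim L^3+L\mathcal R$. By Markov's inequality, $\mathcal R\le C$ outside an event of probability $d^{-20}/2$. Since $d^{-50}\le d^{-20}/2$, (b) follows.

**(c)** We have $\|A\|_{\rm op}\le\mathbb E[\|Z\|^2\mid Y_s]$, so $\mathbb Ee^{\|A\|_{\rm op}/4}\le2^{d/2}$. Hence (b) applies with $L=Cd$. ∎

## Appendix B: Proof of Theorem 1

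Define the following functions of $\tau$:
$$a_1=\mathbb E\operatorname{Tr}A,\quad a_2=\mathbb E\|A\|^2,\quad a_3=\mathbb E\|K\|^2,\quad a_4=\mathbb E\|K_4\|^2,\quad a_5=\mathbb E\|K_5\|^2,$$
$$b=1+\lambda^2a_3+\lambda a_4+a_5.$$

Fix a step and write $s=s_t$, $\eta=\beta s$ and $s'=s-\frac32\eta$. Since $h\le1/4$, we have $s'\ge se^{-2h}$. For $0\le r\le\eta$, set $\sigma=s'+\frac32r$ and
$$m_r(y)=y+r\nabla\log q_\sigma(y),\qquad C_r(y)=\tfrac r2I+r^2\nabla^2\log q_\sigma(y).$$
Then $r/\sigma\le\beta\le1/(4\lambda)$, so $C_r\succeq\frac r4I$.

Let $\nu_r$ be the law of $x=m_r(Y)+C_r(Y)^{1/2}z$, where $Y\sim Q_\sigma$ and $z$ is an independent standard Gaussian. Thus $\nu_0=Q_{s'}$. The law $\nu_\eta$ is the result of one exact-derivative step from $Q_s$, with noise of variance $\eta/2$ withheld.

### B.1 Step 1: Reserving Noise

**Lemma 1.** *Let $\hat G_t$ be the kernel in (2). There is a kernel $\tilde Q_t$ that maps $Q_{s_t}$ to $Q_{s_{t-1}}$ and satisfies*
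$$\mathbb E_{Q_s}\mathrm{KL}(\tilde Q_t\|\hat G_t)\le\frac2\eta W_2^2(\nu_0,\nu_\eta)+2h\,\mathbb E\|\hat g_t-g\|^2+2h^2\,\mathbb E\|\hat H_t-H\|^2.$$

*Proof.* For $Y\sim Q_s$, let
$$\hat V=Y+\beta\sqrt s\,\hat g_t(Y)+\sqrt\eta\,\big(\tfrac12I+\beta\hat H_t(Y)\big)^{1/2}z.$$
Extend the probability space by a variable $V\sim Q_{s'}$ that is optimally coupled with $\hat V$, and by an independent standard Gaussian $z'$.

Given $Y$, the variable $\hat V+\sqrt{\eta/2}\,z'$ has law $\hat G_t$. Define $\tilde Q_t$ as the law of $V+\sqrt{\eta/2}\,z'$ given $Y$. Its marginal is $Q_{s'+\eta/2}=Q_{s_{t-1}}$. Joint convexity of the KL divergence gives
$$\mathbb E\,\mathrm{KL}(\tilde Q_t\|\hat G_t)\le\eta^{-1}\mathbb E\|V-\hat V\|^2=\eta^{-1}W_2^2\big(\nu_0,\mathrm{Law}(\hat V)\big).$$

The matrix square root is 1-Lipschitz in Frobenius norm on matrices $\succeq I/4$. Using the same $(Y,z)$ for both laws,
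$$W_2^2\big(\nu_\eta,\mathrm{Law}(\hat V)\big)\le\eta\beta\,\mathbb E\|\hat g_t-g\|^2+\eta\beta^2\,\mathbb E\|\hat H_t-H\|^2.$$
The triangle inequality and $\beta\le h$ finish the proof. ∎

### B.2 Step 2: An Exact Transport Identity

**Lemma 2.** $\displaystyle W_2^2(\nu_0,\nu_\eta)\lesssim\eta h^4\int_{\log(1/s)}^{\log(1/s')}b\,d\tau.$

*Proof.* Fix $r>0$ and rescale space so that $\sigma=1$ at this value of $r$. In these units $r\le h\le1/\lambda$.

For $f\in C_c^\infty$, put $F_k(y)=\mathbb E_z\nabla^kf(m_r+C_r^{1/2}z)$. For a derivative $\partial$ in $r$ or in $y$,
$$\partial F_k=\partial m_r\cdot F_{k+1}+\tfrac12\,\partial C_r:F_{k+2},\tag{6}$$
where the colon contracts two indices. Integrating by parts in $y$ gives, for each symmetric tensor field $U$ of order $k+1$ used below,
$$\mathbb E\langle\operatorname{Div}U,F_k\rangle=-\mathbb E\langle U+rH\cdot U,F_{k+1}\rangle-\tfrac{r^2}2\mathbb E\langle K\cdot U,F_{k+2}\rangle.\tag{7}$$

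Since $\partial_rq_\sigma=\frac34\Delta q_\sigma$,
$$\frac d{dr}\int f\,d\nu_r=\mathbb E\Big[\tfrac34\Delta F_0+\langle\dot m_r,F_1\rangle+\tfrac12\langle\dot C_r,F_2\rangle\Big].$$
The heat equation and (6) give
$$\begin{aligned}
\dot m_r&=g+\tfrac32r\big(\tfrac12\operatorname{div}H+Hg\big),\\
\dot C_r&=\tfrac12I+2rH+\tfrac32r^2\big(\tfrac12\operatorname{div}K+g\cdot K+H^2\big),\\
\Delta F_0&=r\langle\operatorname{div}H,F_1\rangle+\big\langle(I+rH)^2+\tfrac{r^2}2\operatorname{div}K,F_2\big\rangle\\
&\quad+r^2\langle K+rH\cdot K,F_3\rangle+\tfrac{r^4}4\langle K\cdot K,F_4\rangle.
\end{aligned}$$
Put $U_0=I+\frac32rH$. The coefficients of $F_1,\dots,F_4$ in the derivative are then
$$\operatorname{Div}U_0,\qquad (I+rH)U_0+\tfrac34r^2\operatorname{Div}K,\qquad \tfrac34r^2(K+rH\cdot K),\qquad \tfrac3{16}r^4K\cdot K.$$

Apply (7) with $U=U_0$. All terms free of $K$ cancel, leaving
$$\mathbb E\Big[\tfrac34r^2\langle\operatorname{Div}K,F_2\rangle+\tfrac14r^2\langle K,F_3\rangle+\tfrac3{16}r^4\langle K\cdot K,F_4\rangle\Big].$$
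Use (7) with $U=K$ to eliminate $\langle K,F_3\rangle$. Then use it with $U=\operatorname{Div}K$ to eliminate $\langle\operatorname{Div}K,F_2\rangle$. The result is
$$\begin{aligned}
\frac d{dr}\int f\,d\nu_r=\mathbb E\Big[&-\tfrac{r^2}2\langle\operatorname{Div}^2K,F_1\rangle-\tfrac{r^3}2\langle H\cdot\operatorname{Div}K,F_2\rangle\\
&-\big\langle\tfrac{r^3}4H\cdot K+\tfrac{r^4}4K\cdot\operatorname{Div}K,F_3\big\rangle+\tfrac{r^4}{16}\langle K\cdot K,F_4\rangle\Big].
\end{aligned}\tag{8}$$

For a tensor $U$ of order $k$, integrating by parts $k-1$ times in $z$ gives $\langle U,F_k\rangle=\mathbb E_z\langle w_U,\nabla f(x)\rangle$. Here $w_U$ is the contraction of $U$ with $(C_r^{-1/2})^{\otimes(k-1)}\mathrm{He}_{k-1}(z)$, and $\mathrm{He}_j$ is the Hermite tensor of order $j$. By Hermite orthogonality,
$$\mathbb E_z\|w_U\|^2\le(k-1)!\,(4/r)^{k-1}\|U\|^2.$$

Sum the vectors $w_U$ for the terms of (8) and condition on $x$. This gives a velocity field $v_r$ with $\partial_r\nu_r+\nabla\cdot(v_r\nu_r)=0$ and
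$$\begin{aligned}
\|v_r\|^2_{L^2(\nu_r)}&\lesssim r^4\,\mathbb E\Big[\|\operatorname{Div}^2K\|^2+r\|H\cdot\operatorname{Div}K\|^2+\|H\cdot K\|^2+r^2\|K\cdot\operatorname{Div}K\|^2+r\|K\cdot K\|^2\Big]\\
&\lesssim r^4\Big(\mathbb E\|\operatorname{Div}^2K\|^2+\lambda\,\mathbb E\|\operatorname{Div}K\|^2+\lambda^2a_3+1\Big).
\end{aligned}$$
The second line uses (1), regularity and $r\lambda\le1$.

By (4), $\mathbb E\|\operatorname{Div}K\|^2\le a_3+a_4$. By (3), $D\operatorname{Div}K=\operatorname{Div}K_4+H\cdot K$. Two further uses of (4) give
$$\mathbb E\|\operatorname{Div}^2K\|^2\le a_3+a_4+2(a_4+a_5)+2\,\mathbb E\|H\cdot K\|^2\lesssim b.$$
In the original units, we have shown $\|v_r\|_{L^2(\nu_r)}^2\lesssim h^4b/\sigma$.

A weakly continuous solution of the continuity equation with finite second moments satisfies $W_2(\nu_0,\nu_\eta)\le\int_0^\eta\|v_r\|_{L^2(\nu_r)}dr$ [20, Theorem 8.3.1]. Cauchy–Schwarz and $dr/\sigma=\frac23|d\tau|$ complete the proof. ∎

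### B.3 Step 3: Removing Higher Derivatives

Let $I_k=[\log(1/S)-k,\ \log(1/\delta)+k]$, so that $\mathcal K=\int_{I_3}(1+a_3)$.

**Lemma 3.** $\int_{I_1}b\lesssim\lambda^2\mathcal K$ *and* $\mathcal K\lesssim d\lambda\ell$.

*Proof.* Itô's formula and (5) give
$$\begin{aligned}
a_2&=a_1-a_1',\\
a_3&=a_2'-2a_2+2\,\mathbb E\operatorname{Tr}A^3,\\
a_4&=a_3'+3a_3+2\,\mathbb E\langle K,H\circ K\rangle,\\
a_5&=a_4'+4a_4+2\,\mathbb E\langle K_4,H\circ K_4\rangle+6\,\mathbb E\langle K_4,K\cdot K\rangle.
\end{aligned}$$
By regularity and $2\lambda^{3/2}\sqrt{a_3a_4}\le\lambda^2a_3+\lambda a_4$,
$$a_3\le a_2'+C(\lambda a_2+1),\qquad a_4\le a_3'+C(\lambda a_3+1),\qquad a_5\le a_4'+C(\lambda a_4+\lambda^2a_3+1).$$

Integrate each inequality against a 1-Lipschitz cutoff that equals one on $I_k$ and vanishes outside $I_{k+1}$. Moving the derivative onto the cutoff gives
$$\int_{I_1}a_5\lesssim\int_{I_2}(\lambda a_4+\lambda^2a_3+1),\qquad \int_{I_2}a_4\lesssim\lambda\mathcal K,\qquad \mathcal K\lesssim\lambda\int_{I_4}(1+a_2).$$
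Finally $0\le a_1\le d$, so $\int_{I_4}a_2\le d|I_4|+d\lesssim d\ell$. ∎

### B.4 Combining the Steps

Start a Markov chain from $Q_S$ and apply the kernels $\tilde Q_t$. Its marginals are exactly the laws $Q_{s_t}$. The chain rule and data processing give
$$\mathrm{KL}(Q_\delta\|\hat P_\delta)\le\mathrm{KL}\big(Q_S\|\mathcal N(0,(1+S)I)\big)+\sum_{t=1}^T\mathbb E_{Q_{s_t}}\mathrm{KL}(\tilde Q_t\|\hat G_t).\tag{9}$$
The same bound holds for every intermediate marginal.

By convexity, the first term is at most $(\mathbb E\|X\|^2+d)/(2S)$. The intervals in Lemma 2 lie in $I_1$ and cover almost every point at most twice. Lemmas 1–3 now prove the theorem. ∎

## Appendix C: Proofs of Corollaries 1 and 2

**Corollary 1.** In each case we find $\lambda$ with $\lambda^2\mathcal K\lesssim R\ell$ and $\lambda^4\lesssim R$. The first inequality bounds the discretization term by $CR\ell^5/T^4$. The second ensures $T\ge4\lambda\ell$.

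Cases 3 and 4 follow from Theorem 2(b) and (c), with $\lambda=C\min\{L,d\}$ and $\lambda=Cd$ respectively.

In case 2, we have $K=(s/(1+s))^{3/2}\nabla^3\log\bar q_s$, so $\|K\|_*\le M_F$. Take
$$\lambda=C\min\{d,\ 1+(M_F\log2d)^{2/3}\}.$$

- If $M_F\log2d\ge1$, then $\lambda^4\lesssim d\lambda^3\lesssim R$, and we use $\mathcal K\lesssim d\lambda\ell$.
- Otherwise $\lambda\lesssim1\lesssim R$, and $\|K\|^2\le dM_F^2$ gives $\mathcal K\lesssim R\ell$.

Case 1 is case 2 with $M_F=\sqrt d\,M$. ∎

**Corollary 2.** We use the tilting argument of [1, Lemma 18]. Let $\pi$ be the law of $X$ given $Y_\delta$, with mean $m$, and let $G$ be its moment-matched Gaussian. Then $\log(d\pi/dG)$ is a quadratic polynomial plus a remainder of absolute value at most $M\|x-m\|^3/6$. The quadratic has the same mean under both laws, so
$$\mathrm{KL}(\pi\|G)\le(\mathbb E_\pi-\mathbb E_G)\log\frac{d\pi}{dG}\le\frac M6(\mathbb E_\pi+\mathbb E_G)\|x-m\|^3\lesssim M\,\mathbb E_\pi\|x-m\|^3.$$
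Averaging over $Y_\delta$ gives $O(M(d\delta)^{3/2})$. The chain rule finishes the proof. ∎

## Appendix D: Proof of Theorem 3

We mix the uniform law on a cube with a random code, and show that the sampler misweights the two parts by order $(nh)^2$.

### D.1 The Target

For $x_1,\dots,x_N\in\{\pm1\}^n$ and a small constant $w>0$, let
$$\mu=\frac1{1+w}\Big(\mathrm{Unif}\{\pm1\}^n+\frac wN\sum_i\delta_{x_i}\Big).$$
The target is the product of $\lfloor d/n\rfloor$ copies of $\mu*\mathcal N(0,I_n)$, with standard Gaussians in the remaining coordinates.

Every exponential tilt of $\mu$ has covariance at most $nI$ and third cumulant $\kappa_3$ with $\|\kappa_3\|\le8n^{3/2}$. In each block,
$$H=-\frac s{1+s}I+\frac s{(1+s)^2}\mathrm{Cov},\qquad K=\frac{s^{3/2}}{(1+s)^3}\kappa_3.$$
Since the full tensors are block diagonal, the stated regularity constants follow. The sampler factorizes over blocks and is exact on the Gaussian coordinates. It suffices to prove a KL error of at least $cn^4h^4$ in one block.

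### D.2 The Leading Bias

Put $\gamma=1/(1+s)$ and $\theta=\gamma Y_s$. Then $\theta_\gamma=\gamma X'+W_\gamma$ in law, with $X'\sim\mu$. The variable $\gamma$ ranges over an interval $\Gamma$ with $[\frac13,\frac23]\subset\Gamma\subset[0,1]$. Define
$$\Lambda(\theta)=\sum_a\log\cosh\theta_a,\qquad z_i=\frac wNe^{\langle x_i,\theta\rangle-\Lambda(\theta)},\qquad \zeta=\sum_iz_i,\qquad \psi=\frac1{1+\zeta}.$$
The function $\psi$ is the posterior probability of the uniform part. It is a martingale along the true process and has bounded derivatives of every order. Also $\kappa_3=\nabla^3\big(\Lambda+\log(1+\zeta)\big)$.

A true step of length $\Delta$ in $\gamma$ adds $\Delta X'+\sqrt\Delta\,z$ to $\theta$, with $X'$ drawn from the posterior. The sampler replaces $X'$ by a Gaussian with the same first two moments. By Taylor's theorem, a sampler step therefore changes the mean of $\psi$ by
$$-\tfrac16\Delta^3\langle\kappa_3,\nabla^3\psi\rangle+O_n(\Delta^4),$$
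uniformly in $\theta$.

Here $\Delta=h\gamma(1-\gamma)+O(h^2)$. By (9), the sampler's marginals converge uniformly in total variation to the true ones as $h\to0$. With $\omega=\gamma^2(1-\gamma)^2$, summing over the steps gives
$$\mathbb E_{\hat P_\delta}\psi-\mathbb E_{Q_\delta}\psi=-\frac{h^2\,\mathcal B}{6(1+w)}+o(h^2),\qquad \mathcal B=\int_\Gamma\omega\,\mathbb E_{\rm u}\Big\langle\kappa_3,\frac{\nabla^3\psi}\psi\Big\rangle d\gamma.\tag{10}$$
Under $\mathbb E_{\rm u}$ the signal $X'$ is uniform on the cube. We used that the true law of $\theta_\gamma$ has density $(1+\zeta)/(1+w)$ relative to this one.

By Pinsker's inequality, it remains to find a code with $|\mathcal B|\ge cn^2$. Draw the $x_i$ independently and uniformly. From now on, $\mathbb E$ averages over both the code and $\mathbb E_{\rm u}$.

### D.3 A Single Codeword

Let $\xi_i=x_i-\tanh\theta$ and $\bar p_i=z_i/(1+z_i)$. Let $\phi(\gamma)>0$ be the mean squared error of the posterior mean of one uniform sign at signal-to-noise ratio $\gamma$. Choose $N=\lceil\exp(\frac n2\int_0^{1/2}\phi)\rceil$.

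**Lemma 4.** *We have $\int_0^1\mathbb E\sum_i\bar p_i^2\,d\gamma\lesssim w/n$. Moreover, for $2\le k\le6$, as $n\to\infty$ with $w$ fixed and uniformly in $\Gamma$,*
$$\int_\Gamma\omega\,\mathbb E\sum_i\bar p_i^k\|\xi_i\|^6d\gamma=wn^2\Big(\frac{c_*}{k-1}+o(1)\Big),\qquad c_*=2\,\omega(\tfrac12)\,\phi(\tfrac12)^2.$$

*Proof.* A change of measure gives $\mathbb E\sum_iF(z_i,\xi_i)=w\,\mathbb E_*[F(z_1,\xi_1)/z_1]$, where $\theta_\gamma=\gamma x_1+W_\gamma$ under $\mathbb E_*$. By Itô's formula,
$$d\log z_1=\tfrac12\|\xi_1\|^2d\gamma+\xi_1\cdot dW.$$
In the clock $\int\|\xi_1\|^2d\gamma$, the process $\log z_1$ is thus a Brownian motion with drift $1/2$ started at $\log(w/N)$. Its expected occupation density is at most $2$, and equals $2$ above the starting point when the motion is run forever.

As a function of $v=\log z_1$, the ratio $\bar p_1^k/z_1$ is at most $e^{-|v|}$, and its integral is
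$$\int_0^\infty z^{k-2}(1+z)^{-k}dz=\frac1{k-1}.$$
By Hoeffding's inequality, $\mathbb P_*(\|\xi_1\|^2<cn)\le e^{-cn}$ for each $\gamma\le1$. Together with the occupation bound, this proves the first claim.

By the uniform law of large numbers, $\|\xi_1\|^2/n\to\phi(\gamma)$ and $n^{-1}\log z_1\to\frac12\int_{1/2}^\gamma\phi$, uniformly on $[0,1]$ in probability. Fix $\rho>0$. With probability tending to one, all visits of the drifted motion to $[-\rho,\rho]$ therefore occur at $\gamma=\frac12+o(1)$. On these visits, the bounded weight $\omega\|\xi_1\|^4/n^2$ tends to $c_*/2$.

The occupation time of $[-\rho,\rho]$ has bounded second moment by the Markov property, so expectations converge as well. The region $|v|>\rho$ contributes $O(wn^2e^{-\rho})$. Letting $\rho\to\infty$ proves the second claim. ∎

### D.4 Interactions Between Codewords

Put $p_i=z_i/(1+\zeta)\le\bar p_i$, so that $\sum_ip_i\le1$. Define
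$$V_j=\sum_ip_i\xi_i^{\otimes j},\qquad U_1=V_3,\qquad U_2=\operatorname{Sym}(V_2\otimes V_1),\qquad U_3=V_1^{\otimes3}.$$

**Lemma 5.** *For $a,a'\in\{1,2,3\}$ and $k=a+a'$,*
$$\int_\Gamma\omega\,\mathbb E\langle U_a,U_{a'}\rangle d\gamma=wn^2\Big(\frac{c_*}{k-1}+O(w)+o(1)\Big).$$
*Also $\int_0^1\mathbb E\|V_1\|^2d\gamma=o(n)$.*

*Proof.* Given $\theta$, weighting by $z_i$ makes the coordinates of $\xi_i$ independent, centered and bounded by $2$. Hoeffding's inequality gives
$$\mathbb E\sum_{i\ne j}z_iz_j\,\mathbf 1\{|\langle\xi_i,\xi_j\rangle|>n^{0.6}\}\le2e^{-cn^{0.2}}.$$
Every overlap $\langle\xi_i,\xi_j\rangle$ is at most $4n$ in absolute value. Up to a negligible error, we may therefore bound the overlaps with $i\neq j$ by $n^{0.6}$. With Lemma 4, this proves the claim about $V_1$.

The inner product $\langle U_a,U_{a'}\rangle$ is an average of sums over $k$ indices. Each summand is $p_{i_1}\cdots p_{i_k}$ times three overlaps. Each overlap joins an index of $U_a$ to an index of $U_{a'}$, and every index appears in some overlap. There are four kinds of summands.

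1. All indices coincide. These contribute $\sum_ip_i^k\|\xi_i\|^6$.
2. Each overlap joins equal indices, but not all indices coincide. These contribute $O(n^3\sum_{i\ne j}p_i^2p_j^2)$.
3. Some overlap joins equal indices and another joins distinct ones. These contribute $O(n^{2.6}\sum_ip_i^2)$.
4. Each overlap joins distinct indices. These contribute $O(n^{1.8})$.

By Lemma 4, kinds 3 and 4 integrate to $o(n^2)$. Both $\sum_{i\ne j}p_i^2p_j^2$ and $\sum_i(\bar p_i^k-p_i^k)$ are $O\big(\sum_i\bar p_i^2(\zeta-z_i)\big)$.

Given $\theta$, the variable $\zeta-z_i$ is independent of $x_i$ and has mean at most $w$. So discarding kind 2, and replacing $p_i$ by $\bar p_i$ in kind 1, costs $O(w^2n^2)$ after integration. Lemma 4 evaluates what remains. ∎

### D.5 Completing the Proof

Differentiating $\Lambda+\log(1+\zeta)$ and $(1+\zeta)^{-1}$ three times gives
$$\kappa_3=U_1-3U_2+2U_3+E,\qquad \nabla^3\psi/\psi=-U_1+6U_2-6U_3+E'.$$
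The errors $E,E'$ are combinations of $\operatorname{Sym}(\nabla^2\Lambda\otimes V_1)$ and $\nabla^3\Lambda$ with bounded coefficients. The derivatives of $\Lambda$ are diagonal with bounded entries, so
$$\|E\|^2+\|E'\|^2\lesssim n(1+\|V_1\|^2).$$
By Lemma 5 and Cauchy–Schwarz, the errors contribute $o(n^2)$ to the mean of $\mathcal B$.

Now
$$(p-3p^2+2p^3)(-p+6p^2-6p^3)=-p^2+9p^3-26p^4+30p^5-12p^6.$$
Lemma 5 gives the term $p^k$ the weight $1/(k-1)$, and
$$-1+\tfrac92-\tfrac{26}3+\tfrac{30}4-\tfrac{12}5=-\tfrac1{15}.$$
The mean of $\mathcal B$ over codes is therefore $wn^2\big(-c_*/15+O(w)+o(1)\big)$.

Choose $w$ small and then $n_0$ large, both absolute. For $n\ge n_0$, some code has $|\mathcal B|\ge cn^2$. By (10) and Pinsker's inequality, each block has KL error at least $cn^4h^4$ once $T\ge T_0(n,\delta,S)$. Summing over at least $d/(2n)$ blocks proves the theorem. ∎
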